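# Recovering the exact posterior with discrepancy-based approximate Bayesian computation for stationary dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Summary-free approximate Bayesian computation (ABC) is meant to avoid the information loss caused by summary statistics. For dependent data, available theory gives concentration bounds but does not say whether this goal is met. The exact posterior is itself poorly understood in most of the models that require ABC. We consider arbitrary stationary models with summable strong mixing coefficients, in which the law of $n$ observations is Lipschitz in the parameter, in total variation, with a constant of order $\sqrt n$. No Markov structure is assumed. We prove that *(i)* every such model is locally asymptotically normal at almost every parameter, with a score that is asymptotically an average over short windows of the data. If the model is also identifiable, then *(ii)* the exact posterior satisfies a Bernstein–von Mises theorem, and *(iii)* one fixed maximum mean discrepancy, which combines all lags, yields an ABC posterior that approaches the exact posterior in total variation. Any prescribed accuracy is reached with acceptance probability of order $n^{-p/2}$, where $p$ is the number of parameters. Statements *(ii)* and *(iii)* hold on average over the prior, and at almost every parameter under additional uniformity conditions. We also determine the information lost by a fixed lag or a shorter synthetic sample, and extend the theory to random fields.

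**Keywords:** ABC; Bernstein–von Mises theorem; delay reconstruction; local asymptotic normality; MMD; strong mixing.

## 1. Introduction

Approximate Bayesian computation retains the draws from the prior whose simulated data resemble the observations. When resemblance is measured through summaries, the method can only extract the information that those summaries contain (Frazier et al., 2018; Li and Fearnhead, 2018). This has led to versions that compare empirical distributions, for instance through the maximum mean discrepancy (MMD) (Park et al., 2016) or the Wasserstein distance (Bernton et al., 2019). For independent data the empirical distribution is sufficient, and Frazier (2020) obtains efficient point estimators with the Hellinger distance. For time series it is not sufficient. The usual remedy, called delay reconstruction, compares the empirical distributions of windows of consecutive observations.

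Theory for the dependent case concerns concentration. Legramanti, Durante and Alquier (2025) treat all bounded integral probability semimetrics (IPS) with vanishing Rademacher complexity. For processes that are $\beta$-mixing at a stretched-exponential rate, uniformly over the model, they obtain a rate of about $n^{-1/4}$. They ask whether this rate is pessimistic, what happens beyond $\beta$-mixing, how delay reconstructions should be chosen to identify the parameter, and what the limiting shape of the ABC posterior is. They also raise the case of synthetic samples shorter than the data. More recent work studies MMD estimation for time series (Alquier et al., 2026) and nonparametric rates for ABC (Nguyen, 2026). None of these results compares the ABC posterior with the exact posterior in a general dependent model, although this comparison is the reason for abandoning summaries.

The main obstacle lies on the side of the exact posterior. Its asymptotics rest on local asymptotic normality (LAN), which is usually proved by expanding the conditional likelihoods. This is possible for Markov chains (Roussas, 1972) and, through forgetting properties of the filter, for certain hidden Markov models (Bickel and Ritov, 1996; Douc et al., 2004; de Gunst and Shcherbakova, 2008). Le Cam and Yang (1988) study when LAN survives a loss of information. Results on the efficiency of moment methods with growing lags, such as Gallant and Long (1997), also require assumptions on the true score. These routes need an understanding of the likelihood that is typically missing when ABC is used.

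In this article we show that such an understanding is unnecessary. Theorem 3.1 proves that LAN holds automatically, at almost every parameter, under summable strong mixing and one Lipschitz bound in total variation. Both conditions pass from a latent process to observations of it, so they can be checked on the simulator. The theorem also shows that window averages carry all the information to first order. It can be read as a dependent-data counterpart of the almost-everywhere regularity results of Le Cam (1970). We deduce a Bernstein–von Mises theorem for the exact posterior (Theorem 3.2), find the limit of the ABC posterior for any lag and any synthetic sample size up to order $n$ (Theorem 3.3), and conclude that a single, model-independent discrepancy loses no information (Corollary 3.4).

The key observation is that any statistic of the whole sample is also a function of one window in a much longer series. The derivative of its expectation is therefore controlled by the information available to window averages. This gives an approximate differential equation for the law of the sample, and its solution is the LAN expansion. The Hilbert space of observables with the long-run covariance as inner product is classical in statistical mechanics (Spohn, 1991), where Doyon (2017) uses it to describe paths of states. Related geometry appears in efficiency theory for Markov chains (Greenwood and Wefelmeyer, 1995). Summing distances over all window lengths goes back to the distributional distance (Gray, 1988; Ryabko and Ryabko, 2010).

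Section 2 introduces the discrepancy. Section 3 states the results and discusses the assumptions, and Section 4 treats spatial data. Proofs are in the Appendix.

## 2. Delay windows and an all-lags discrepancy

Let $\mathcal Y=\mathbb R^d$, which includes discrete data, and let $\Theta\subseteq\mathbb R^p$ be open. For each $\theta$, let $\mu_\theta$ be the law of a stationary process $(x_t)_{t\in\mathbb Z}$ in $\mathcal Y$, and $\mu_\theta^{(n)}$ the law of $x_{1:n}$. We write $\nu f=\int f\,d\nu$ and $\|\nu\|_1=\sup_{|f|\le1}|\nu f|$. The strong mixing coefficients are
$$
\alpha_\theta(k)=\sup\{|\mu_\theta(A\cap B)-\mu_\theta(A)\mu_\theta(B)|:\ A\in\sigma(x_t,t\le0),\ B\in\sigma(x_t,t\ge k)\}.
$$
Denote by $\hat\mu_{x_{1:n}}$ the uniform distribution on the $n$ shifts of the periodic extension of $x_{1:n}$. Its marginal on $k$ consecutive coordinates is the delay reconstruction with windows of length $k$.

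**Definition 2.1 (MMD with $\ell$ lags).** Let $\kappa(x,x')=\exp(-|x-x'|^2/\sigma^2)$, with $\sigma>0$ fixed. For $\ell\in\mathbb N\cup\{\infty\}$, let $\mathcal D_\ell$ be the MMD on sequences with kernel
$$
K_\ell(x,x')=\sum_{k=1}^{\ell}2^{-k}\prod_{i=1}^k\kappa(x_i,x_i').
$$

Let $\mathcal H_k$ be the Gaussian reproducing kernel Hilbert space on $\mathcal Y^k$, with feature map $\phi_k$. Then $\mathcal D_\ell(\nu,\nu')=\|\nu\Phi-\nu'\Phi\|$, where $\Phi=(2^{-k/2}\phi_k(x_{1:k}))_{k\le\ell}$ takes values in $\mathcal H=\bigoplus_{k\le\ell}\mathcal H_k$. Each $\mathcal H_k$ is dense, in the supremum norm, in the space $C_0(\mathcal Y^k)$ of continuous functions vanishing at infinity (Sriperumbudur et al., 2011).

Since $K_\infty\le1$, the discrepancy $\mathcal D_\infty$ is an IPS with Rademacher complexity at most $n^{-1/2}$. It separates all stationary laws. It also has the quadratic cost of an ordinary MMD. Indeed, the kernel values between shifts of two periodic samples satisfy $K_{s,t}=\frac12\kappa(y_s,z_t)(1+K_{s+1,t+1})$, and this recursion is solved in linear time along each cyclic diagonal.

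Given data $y_{1:n}$ and a prior $\pi$, let $\pi_n$ be the exact posterior. With synthetic samples of length $m$, the ABC posterior is
$$
\pi_n^{(\varepsilon)}(d\theta)=p_n^{-1}\,\mu_\theta^{(m)}\{z_{1:m}:\mathcal D_\ell(\hat\mu_{z_{1:m}},\hat\mu_{y_{1:n}})\le\varepsilon\}\,\pi(d\theta),
$$
where $p_n$ is the acceptance probability. If $p_n=0$, we set it equal to $\pi$.

To describe its limit, let $\mathcal G_k$ be the linear span of the functions $g(x_{1:j})$ with $g\in C_0(\mathcal Y^j)$ and $j\le k$. We call the elements of $\mathcal G=\mathcal G_\infty=\bigcup_k\mathcal G_k$ *window functions*, and write
$$
g[t]=g(x_t,x_{t+1},\dots),\qquad \mathbb G_{n,\theta}\,g=\sqrt n\,(\hat\mu_{x_{1:n}}-\mu_\theta)g .
$$

**Definition 2.2 (Long-run covariance space).** For $f,g\in\mathcal G$, let
$$
\langle f,g\rangle_\theta=\sum_{t\in\mathbb Z}\operatorname{Cov}_\theta(f[1],g[t]).
$$
The Hilbert space $\mathbb H_\theta$ is the completion of $\mathcal G$, modulo elements of norm zero, under the associated norm $\|\cdot\|_\theta$.

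Apart from Proposition 3.5, mixing enters only through the next lemma.

**Lemma 2.3.** *If $\sum_k\alpha_\theta(k)<\infty$, the above series converge absolutely and the following hold under $\mu_\theta$.*

*(a) There is $C_\theta<\infty$ such that $\|f\|_\theta\le C_\theta\sqrt n\,\|f\|_\infty$ for all $n$ and all $f\in\mathcal G_n$.*

*(b) For each $g\in\mathcal G$,*
$$
\sup_{f\in\mathcal G_n,\ \|f\|_\infty\le1}\big|n^{-1/2}\langle f,g\rangle_\theta-\mathbb E_\theta[f\,\mathbb G_{n,\theta}g]\big|\to0 .
$$

*(c) For each $g\in\mathcal G$, $\mathbb E_\theta(\mathbb G_{n,\theta}g)^2\to\|g\|_\theta^2$ and $\mathbb G_{n,\theta}g\Rightarrow \mathrm N(0,\|g\|_\theta^2)$.*

*(d) The sequence $Z_{n,\theta}=\mathbb G_{n,\theta}\Phi$ is tight in $\mathcal H$.*

Part (c) allows us to extend $\mathbb G_{n,\theta}$ to $\mathbb H_\theta$. Fix a countable family $\mathcal G^\circ=\{g_1,g_2,\dots\}\subset\mathcal G$ whose intersection with each $\mathcal G_k$ is dense in $\mathcal G_k$ for the supremum norm. Let $N_n$ be the largest $N\le n$ such that $\mathbb E_\theta[\mathbb G_{n,\theta}(g_i-g_j)]^2$ is within $1/N$ of its limit for all $i,j\le N$. For $a\in\mathbb H_\theta$, let $\mathbb G_{n,\theta}a$ stand for $\mathbb G_{n,\theta}g_i$, where $i\le N_n$ is the first minimizer of $\|a-g_i\|_\theta$. Then
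$$
\mathbb E_\theta(\mathbb G_{n,\theta}a-\mathbb G_{n,\theta}g)^2\to\|a-g\|_\theta^2\qquad(g\in\mathcal G).\tag{2.1}
$$
Finitely many such variables are thus jointly asymptotically normal, with covariances $\langle\cdot,\cdot\rangle_\theta$. The explicit rule only serves to ensure measurability in $\theta$.

## 3. Asymptotic properties of the exact and ABC posterior distributions

We rely on some or all of the following assumptions, where "almost every" refers to Lebesgue measure.

**(I)** For almost every $\theta$, $\sum_k\alpha_\theta(k)<\infty$.

**(II)** Every point of $\Theta$ has a neighborhood and a constant $C$ such that, for all $n$ and all $\theta,\theta'$ in that neighborhood,
$$\|\mu_\theta^{(n)}-\mu_{\theta'}^{(n)}\|_1\le C\sqrt n\,|\theta-\theta'|.$$

**(III)** $\mathcal D_\ell(\mu_\theta,\mu_{\theta'})>0$ whenever $\theta\ne\theta'$, and $\liminf_{\theta'\to\theta}\mathcal D_\ell(\mu_\theta,\mu_{\theta'})/|\theta-\theta'|>0$ for almost every $\theta$.

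**(IV)** The prior has a Lebesgue density, also written $\pi$.

Assumption (I) requires neither $\beta$-mixing nor any uniformity in $\theta$. Uniformity fails already for an autoregression with a uniform prior on $(-1,1)$. Assumption (II) places the model in the regular regime. It holds when the Fisher information of $n$ observations is locally $O(n)$. Assumption (III) is identifiability together with a rank condition. For $\ell=\infty$, its first part only says that distinct parameters give distinct processes.

### 3.1. Local asymptotic normality and the exact posterior

**Theorem 3.1.** *Assume (I) and (II). For almost every $\theta$ there is $s_\theta\in\mathbb H_\theta^p$ such that*
$$
\nabla_\theta\,\mu_\theta g=\langle s_\theta,g\rangle_\theta\qquad\text{for all }g\in\mathcal G.\tag{3.1}
$$
*Let $J_\theta$ be the Gram matrix of $s_\theta$. Then, under $\mu_\theta$, we have $\mathbb G_{n,\theta}s_\theta\Rightarrow\mathrm N(0,J_\theta)$ and, for every bounded sequence $h_n\in\mathbb R^p$,*
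$$
\log\frac{d\mu^{(n)}_{\theta+h_n/\sqrt n}}{d\mu^{(n)}_\theta}=h_n^\top\mathbb G_{n,\theta}s_\theta-\tfrac12h_n^\top J_\theta h_n+o_P(1).
$$

Let $s_{\theta,\ell}$ be the projection of $s_\theta$ on the closure of $\mathcal G_\ell$, and $J_{\theta,\ell}$ its Gram matrix. By (3.1),
$$
u^\top J_{\theta,\ell}\,u=\sup_{g\in\mathcal G_\ell}\big\{2u^\top\nabla_\theta\mu_\theta g-\|g\|_\theta^2\big\},\qquad J_{\theta,\ell}\uparrow J_{\theta,\infty}=J_\theta .
$$
Thus $J_{\theta,\ell}$ is the largest information attainable by matching moments of windows of length $\ell$. Theorem 3.1 says that its limit is the information of the full experiment. In particular, finitely many window averages come arbitrarily close to the efficiency bound.

Now let $y_{1:n}\sim\mu_{\theta^*}^{(n)}$, and write $\mathbb E_\pi=\int\mathbb E_{\theta^*}[\,\cdot\,]\,\pi(d\theta^*)$. Under (III), $J_{\theta^*,\ell}$ is almost everywhere nonsingular, as shown in the Appendix. Define
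$$
\hat\theta_{n,\ell}=\theta^*+n^{-1/2}J_{\theta^*,\ell}^{-1}\,\mathbb G_{n,\theta^*}s_{\theta^*,\ell}.
$$

**Theorem 3.2.** *Assume (I)–(IV) with $\ell=\infty$. Then*
$$
\mathbb E_\pi\big\|\pi_n-\mathrm N\big(\hat\theta_{n,\infty},(nJ_{\theta^*})^{-1}\big)\big\|_1\to0 .
$$

### 3.2. Limiting behavior of the ABC posterior

**Theorem 3.3.** *Assume (I)–(IV) for some $\ell\in\mathbb N\cup\{\infty\}$. Let $m\to\infty$, $m/n\to\lambda^2$ with $\lambda\in[0,\infty)$, and $\sqrt m\,\varepsilon_n\to c\in(0,\infty)$.*

*(a) Under the joint law of $(\theta^*,y_{1:n})$, both $m^{p/2}p_n$ and its inverse are bounded in probability. Moreover, for every $M_n\to\infty$,*
$$\mathbb E_\pi\,\pi_n^{(\varepsilon_n)}\{|\theta-\theta^*|>M_n/\sqrt m\}\to0 .$$

*(b) There is a function $\omega$, depending only on the model, the prior, the kernel and $\lambda$, such that $\omega(c)\to0$ as $c\downarrow0$ and*
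$$
\limsup_{n\to\infty}\ \mathbb E_\pi\big\|\pi_n^{(\varepsilon_n)}-\mathrm N\big(\hat\theta_{n,\ell},(mJ_{\theta^*,\ell})^{-1}\big)\big\|_1\le\omega(c).
$$

For $m=n$, part (a) gives the parametric rate with no logarithmic factor. Part (b) separates the two sources of information loss: a finite lag replaces $J_{\theta^*}$ by $J_{\theta^*,\ell}$, and a shorter simulation inflates the variance by $n/m$. Removing both gives our main conclusion.

**Corollary 3.4 (No information loss).** *Assume (I)–(IV), and take $\ell=\infty$ and $m=n$. Then*
$$
\lim_{c\downarrow0}\ \limsup_{n\to\infty}\ \mathbb E_\pi\big\|\pi_n^{(c/\sqrt n)}-\pi_n\big\|_1=0 .
$$
*Moreover, there is a sequence $\underline c_n\to0$ such that $\mathbb E_\pi\|\pi_n^{(c_n/\sqrt n)}-\pi_n\|_1\to0$ whenever $c_n\to0$ and $c_n\ge\underline c_n$.*

For fixed $n$, a discrepancy that determines the data recovers the posterior as $\varepsilon\to0$ (Bernton et al., 2019), but only by requiring the simulator to reproduce the whole sample. In Corollary 3.4, each fixed accuracy is reached with acceptance probability of order $n^{-p/2}$. This is the order obtained with $p$ sufficient summaries.

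With some uniformity, the average over the prior can be removed.

**Proposition 3.5.** *In addition to (I)–(IV), suppose that $\pi$ is bounded with compact support in $\Theta$, and that $\alpha_\theta(k)\le Ck^{-\gamma}$ on this support for some $\gamma>\max(1,p/2)$. Then, for $\pi$-almost every fixed $\theta^*$, Theorems 3.2 and 3.3 and Corollary 3.4 hold under $\mu_{\theta^*}$, with $\omega$ and $\underline c_n$ depending on $\theta^*$.*

### 3.3. Validity of the assumptions

Total variation cannot increase under a transformation that does not involve $\theta$, so (II) can be checked on latent variables. Under (II), the second part of (III) holds if, at almost every $\theta$, the expectations of some $p$ functions in $\mathcal G_\ell$ have a nonsingular Jacobian. This is verified in the Appendix.

**Example 3.6 (Partially observed Markov models).** Let $x_t=F(u_t)$, where $F$ is measurable and $(u_t)$ is a stationary Markov chain with kernel $Q_\theta$, invariant law $\nu_\theta$ and summable mixing coefficients. Hidden Markov models are included by adding the observation to the state. Suppose that, locally,
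$$
\|\nu_\theta-\nu_{\theta'}\|_1\le C|\theta-\theta'|,\qquad \int\mathrm{KL}\big(Q_\theta(u,\cdot),Q_{\theta'}(u,\cdot)\big)\,\nu_\theta(du)\le C|\theta-\theta'|^2 .
$$
Start both chains from $\nu_\theta$, apply the chain rule and Pinsker's inequality, and then change the initial law. This gives (II), while (I) is inherited from the chain. No filter stability is needed, and the observations may be noiseless, censored or thresholded.

**Example 3.7 (An infinite-server queue).** Let arrival times $u$ and durations $v$ form a Poisson process with intensity $\rho_\theta(v)=\theta_1\theta_2(1+v)^{-\theta_2-1}$, where $\theta_1>0$ and $\theta_2>2$. Only the number $x_t$ of customers present at integer times is observed. The expected number of customers present at both times $0$ and $k$ is
$$c_k=\theta_1(1+k)^{1-\theta_2}/(\theta_2-1).$$
Removing these customers makes the future independent of the past, so $\alpha_\theta(k)\le2c_k$ and (I) holds. The Hellinger affinity between Poisson processes gives
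$$
\|\mu_\theta^{(n)}-\mu_{\theta'}^{(n)}\|_1^2\le4\int_0^\infty(n+v)\big(\rho_\theta^{1/2}-\rho_{\theta'}^{1/2}\big)^2dv ,
$$
and hence (II). Finally, $\mathbb P(x_1=0)=e^{-c_0}$ and $\mathbb P(x_1=x_2=0)=e^{c_1-2c_0}$ determine $\theta$ with a nonsingular Jacobian, so (III) holds for $\ell\ge2$.

**Example 3.8 (No fixed lag suffices).** Fix $\ell<\infty$ and $\delta>0$, and let $|\theta|<1$. Take $x_t=(u_t,v_t)$, where the $u_t$ are i.i.d. $\mathrm N(\delta\theta,1)$ and, independently, $v_t=\theta v_{t-\ell}+(1-\theta^2)^{1/2}e_t$ with standard normal innovations. The law of $v_{1:\ell}$ does not depend on $\theta$. Hence, for $g\in\mathcal G_\ell$,
$$|\partial_\theta\mu_\theta g|=\delta\,|\operatorname{Cov}_\theta(g,u_1+\dots+u_\ell)|\le\delta\|g\|_\theta .$$
So $J_{\theta,\ell}\le\delta^2$, whereas the Gaussian likelihood gives $J_\theta=\delta^2+(1+\theta^2)/(1-\theta^2)^2$. A fixed lag can therefore identify the parameter and still lose an arbitrarily large share of the information.

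## 4. Extension to spatial data

Let $\mu_\theta$ now be the law of a stationary field on $\mathbb Z^r$, observed on $\Lambda=\{1,\dots,N\}^r$ with $n=N^r$. Synthetic data are drawn on a cube with $m$ sites. Windows of size $k$ are cubes of side $k$, and $\mathcal H_k$, $\Phi$ and $\mathcal G$ are defined accordingly.

Periodic wrapping would now create a non-negligible bias. We therefore let $\hat\mu$ act on a $C_0$ function of a window of size $k$ by averaging over the translates contained in $\Lambda$ if $k\le N/2$, and by zero otherwise. This extends linearly to $\mathcal G$, since the decomposition by window size is unique. The discrepancy is $\|\hat\mu_z\Phi-\hat\mu_y\Phi\|$. Assumption (I) is replaced by the following, where $\alpha_\theta(U,V)$ is the strong mixing coefficient between $x_U$ and $x_V$.

**(I′)** For almost every $\theta$, $\sum_kk^{r-1}\alpha_\theta(k)<\infty$, where
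$$\alpha_\theta(k)=\sup\{\alpha_\theta(U,V)/|U|:\ U\text{ finite},\ \operatorname{dist}_\infty(U,V)\ge k\}.$$

**Theorem 4.1.** *With (I′) in place of (I), Theorems 3.1–3.3 and Corollary 3.4 hold for random fields.*

## 5. Discussion

For regular stationary models with summable mixing, neither the choice of summaries nor the choice of a lag is an intrinsic limitation of ABC. Theorem 3.1 is also of use outside ABC, since it supplies LAN, and hence the classical efficiency bounds, for models whose likelihood cannot be analyzed.

The results have limits. Unlike the bounds of Legramanti et al. (2025), they assume a well-specified model and are not uniform over data generating processes. The null set in Theorem 3.1 cannot be removed, as the i.i.d. model $\mathrm N(\theta+|\theta|/2,1)$ shows at $\theta=0$. The function $\omega$ and the sequence $\underline c_n$ depend on the model, and we do not treat thresholds below $\underline c_n/\sqrt n$. Explicit rates would require quantitative assumptions on how well short windows approximate $s_\theta$. Long memory, where (I) fails, remains open.

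## Appendix. Proofs

We use Rademacher's differentiability theorem (also for Hilbert-valued maps), almost-everywhere approximate continuity of measurable functions, and Morrey's inequality (Evans and Gariepy, 2015; Benyamini and Lindenstrauss, 2000). Le Cam's lemmas and the extended continuous mapping theorem are as in van der Vaart and Wellner (1996).

### Proof of Lemma 2.3

Put $A=\sum_k\alpha_\theta(k)$. Bounded variables $U,V$ with strong mixing coefficient $\alpha$ satisfy $|\operatorname{Cov}(U,V)|\le4\alpha\|U\|_\infty\|V\|_\infty$ (Ibragimov and Linnik, 1971, Theorem 17.2.1).

(a) Among the shifts of $f\in\mathcal G_n$, fewer than $2n$ overlap $f[1]$. Hence $\|f\|_\theta^2\le(2n+8A)\|f\|_\infty^2$.

(b) Let $g\in\mathcal G_k$ with $k\le n$. The terms $\operatorname{Cov}_\theta(f[1],g[t])$ with $1\le t\le n-k+1$ appear in both $\langle f,g\rangle_\theta$ and $\sqrt n\,\mathbb E_\theta[f\,\mathbb G_{n,\theta}g]$. The remaining terms come from $k-1$ wrapped windows, $2(k-1)$ windows straddling an end of the sample, and the windows outside it. Their total is at most $(4k+8A)\|f\|_\infty\|g\|_\infty$.

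(c) Wrapping changes $\mathbb G_{n,\theta}g$ by $O(n^{-1/2})$. The claim is then the central limit theorem for bounded stationary sequences with summable mixing coefficients (Ibragimov and Linnik, 1971, Theorem 18.5.4).

(d) Let $\tilde Z_n=n^{-1/2}\sum_{t=1}^n(\Phi[t]-\mu_\theta\Phi)$. Then $\|Z_{n,\theta}-\tilde Z_n\|^2\le\sum_k2^{-k}(2k)^2/n=24/n$.

Take an orthonormal basis of $\mathcal H$ made of bases of the $\mathcal H_k$, and let $Q_j$ project off its first $j$ vectors. Let $c_{k,j}(t)$ be the expected inner product of the centered versions of $Q_j\phi_k[1]$ and $Q_j\phi_k[1+t]$. For $|t|<k$ we have $|c_{k,j}(t)|\le1$. Otherwise $|c_{k,j}(t)|\le C\alpha_\theta(|t|-k+1)$, because the covariance inequality holds in Hilbert spaces with a universal constant (Dehling and Philipp, 1982). Also $c_{k,j}(t)\to0$ as $j\to\infty$. By dominated convergence,
$$
\sup_n\mathbb E_\theta\|Q_j\tilde Z_n\|^2\le\sum_k2^{-k}\sum_t|c_{k,j}(t)|\to0 .
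$$
The bound is finite for $j=0$, and tightness follows. ∎

### Proof of Theorem 3.1

*Step 1: window expectations are differentiable.* By (II), for $g\in\mathcal G_k$ the map $\theta\mapsto\mu_\theta g$ is locally Lipschitz with constant $C\sqrt k\|g\|_\infty$. Outside one null set these maps are differentiable for all $g\in\mathcal G^\circ$. By the Lipschitz bound and density, they are then differentiable for all $g\in\mathcal G$.

*Step 2: the derivative is bounded in the long-run norm.* For $g\in\mathcal G^\circ$, let $v_{j,g}(\theta)=\sup_{n\ge j}\mathbb E_\theta(\mathbb G_{n,\theta}g)^2$. These countably many functions are measurable and almost everywhere finite. Fix $\theta$ at which all of them are approximately continuous and at which (I) and Step 1 apply. Let $C$ be the local constant in (II), and let $u$ be a unit vector.

By approximate continuity there are $h_n\to u/(2C)$ such that $\theta_n=\theta+h_n/\sqrt n$ satisfies $v_{j,g}(\theta_n)\to v_{j,g}(\theta)$. By (II), the measure $\mu_\theta^{(n)}\wedge\mu_{\theta_n}^{(n)}$ eventually has mass at least $1/2$. The function $\mathbb G_{n,\theta}g-\mathbb G_{n,\theta_n}g$ is the constant $\sqrt n(\mu_{\theta_n}-\mu_\theta)g$. Taking its $L^2$ norm under that measure gives
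$$
2^{-1/2}\sqrt n\,|(\mu_{\theta_n}-\mu_\theta)g|\le v_{j,g}(\theta)^{1/2}+v_{j,g}(\theta_n)^{1/2}.
$$
Let $n\to\infty$ and then $j\to\infty$. By Lemma 2.3(c), $|\nabla\mu_\theta g|\le6C\|g\|_\theta$. This extends to $\mathcal G$ by density and Lemma 2.3(a). The Riesz representation theorem now yields (3.1).

*Step 3: an approximate differential equation.* For $g\in(\mathcal G^\circ)^p$, define
$$
e_{n,g}(\theta)=\sup_{f\in\mathcal G_n,\ \|f\|_\infty\le1}\big|n^{-1/2}\nabla\mu_\theta f-\mathbb E_\theta[f\,\mathbb G_{n,\theta}g]\big| .
$$
This is measurable, since a countable set of $f$ suffices. Although $f$ depends on the whole sample, it is a window function, so (3.1) applies to it:
$$\nabla\mu_\theta f=\langle g,f\rangle_\theta+\langle s_\theta-g,f\rangle_\theta .$$
Use Lemma 2.3(b) for the first term, and Cauchy–Schwarz with Lemma 2.3(a) for the second. We obtain
$$
\limsup_n e_{n,g}(\theta)\le C_\theta\|s_\theta-g\|_\theta .\tag{A.1}
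$$

Fix $\theta^*$ as in Step 2 that is also a Lebesgue point of each of the countably many functions $\sup_{n\ge j}(1\wedge e_{n,g})$. Write $\theta_h=\theta^*+h/\sqrt n$ and $J=J_{\theta^*}$. By (A.1), the average of $1\wedge e_{n,g}(\theta_h)$ over any ball $|h|\le M$ has limit superior at most $C_{\theta^*}\|s_{\theta^*}-g\|_{\theta^*}$. Moreover, by (3.1), the Jacobian of $\theta\mapsto\mu_\theta g$ at $\theta^*$ tends to $J$ as $g\to s_{\theta^*}$.

We can therefore choose $g^{(n)}\in(\mathcal G^\circ)^p$ tending to $s_{\theta^*}$ so slowly that, for every $M$,
$$
\int_{|h|\le M}\big(1\wedge e_{n,g^{(n)}}(\theta_h)\big)dh\to0,\qquad
\sup_{|h|\le M}\big|\sqrt n(\mu_{\theta_h}-\mu_{\theta^*})g^{(n)}-Jh\big|\to0 .\tag{A.2}
$$
By (2.1) we can also require that $\Delta_n=\mathbb G_{n,\theta^*}g^{(n)}$ equals $\mathbb G_{n,\theta^*}s_{\theta^*}+o_P(1)$. In particular, $\Delta_n\Rightarrow\mathrm N(0,J)$.

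*Step 4: solving the equation.* Write $P_h=\mu^{(n)}_{\theta_h}$ and $E_h=\exp(h^\top\Delta_n-h^\top Jh/2)$. Fix $M$ and a continuous, compactly supported $\chi:\mathbb R^p\to[0,1]$. For $f\in C_0(\mathcal Y^n)$ with $|f|\le1$, set
$$
f_h=f\chi(\Delta_n)/E_h\in C_0(\mathcal Y^n),\qquad F(h)=P_hf_h .
$$
On $|h|\le M$, the functions $f_h$ and their $h$-derivatives are bounded uniformly in $n$ and $f$. By (II), $F$ is therefore Lipschitz, uniformly in $f$ and in large $n$. For almost every $h$, Step 1 and the product rule give
$$
\nabla F(h)=n^{-1/2}(\nabla\mu_\theta)f_h\big|_{\theta=\theta_h}-P_h\big[f_h(\Delta_n-Jh)\big].
$$
By the second part of (A.2), $\Delta_n-Jh=\mathbb G_{n,\theta_h}g^{(n)}+o(1)$ uniformly. Hence
$$|\nabla F(h)|\le C\big(1\wedge e_{n,g^{(n)}}(\theta_h)\big)+o(1),$$
with a right side that does not depend on $f$. By the first part of (A.2), it tends to zero in $L^{p+1}$ of the ball. Morrey's inequality gives $\sup_{|h|\le M}|F(h)-F(0)|\to0$, uniformly in $f$.

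Take the supremum over $f$, and recall that $E_h$ is bounded where $\chi(\Delta_n)\ne0$. This yields
$$
\sup_{|h|\le M}\big\|\chi(\Delta_n)\,(P_h-E_hP_0)\big\|_1\to0 .\tag{A.3}
$$
Since $\Delta_n$ is tight and $\chi$ can equal one on any ball, $dP_{h_n}/dP_0-E_{h_n}\to0$ in $P_0$-probability. Taking logarithms concludes the proof. ∎

### Two auxiliary lemmas

Let $b(\theta)=\mu_\theta\Phi$. By (II), locally $\|b(\theta)-b(\theta')\|^2\le C^2|\theta-\theta'|^2\sum_kk2^{-k}$. So $b$ has a derivative $\dot b$ almost everywhere, and the second part of (III) says that $\dot b$ is injective.

Since $\mathcal H_k$ is dense in $C_0(\mathcal Y^k)$, we have $\dot bu=0$ if and only if $u^\top\nabla\mu_\theta g=0$ for all $g\in\mathcal G_\ell$. By (3.1), this is equivalent to $u^\top s_{\theta,\ell}=0$. This proves both the criterion in Section 3.3 and the nonsingularity of $J_{\theta,\ell}$.

Call $\theta^*$ *regular* if the proof of Theorem 3.1 applies to it, $\dot b(\theta^*)$ exists and is injective, and $\theta^*$ is a Lebesgue point of $\pi$ with $\pi(\theta^*)>0$. Regular points have full prior mass. The tails of both posteriors will be controlled by
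$$
T_m(\theta^*;R,M)=m^{p/2}\int_{\sqrt m|\theta-\theta^*|>M}\mu_\theta^{(m)}\big\{\|Z_{m,\theta^*}\|\le R\big\}\,\pi(d\theta).
$$

**Lemma A.1.** *Under (I)–(IV), for every $R$,*
$$\lim_{M\to\infty}\limsup_{m\to\infty}\int\big(1\wedge T_m(\theta^*;R,M)\big)\,\pi(d\theta^*)=0 .$$

*Proof.* Consider the set of $\theta$ such that $\|b(\theta')-b(\theta)\|\ge|\theta'-\theta|/j$ whenever $|\theta'-\theta|<1/j$. By (III), these sets increase with $j$ to a set of full prior mass. On a compact subset of one of them, continuity and injectivity of $b$ handle the pairs at distance at least $1/j$.

Hence there are compact sets $K_0\subseteq K_1$, of prior mass arbitrarily close to one, and constants $\tau_i>0$ such that $\|b(\theta)-b(\theta')\|\ge\tau_i|\theta-\theta'|$ on $K_i$. We may also assume that $\pi\le B_0$ on $K_0$.

Fix $(\theta,z_{1:m})$. The set of $\theta^*\in K_0$ with $\|Z_{m,\theta^*}\|\le R$ has diameter at most $2R/(\tau_0\sqrt m)$. If $\theta\in K_1$ and $\|Z_{m,\theta}\|\le\tau_1M-R$, all its points are within $M/\sqrt m$ of $\theta$. Fubini's theorem therefore gives
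$$
\int_{K_0}T_m\,d\pi\le B_0\Big(\frac{2R}{\tau_0}\Big)^p\Big[\pi(K_1^c)+\int\mu_\theta^{(m)}\{\|Z_{m,\theta}\|>\tau_1M-R\}\,\pi(d\theta)\Big].
$$
By Lemma 2.3(d) and dominated convergence, the last integral vanishes as $M\to\infty$, uniformly in $m$. Now enlarge $K_1$ with $K_0$ fixed, and then enlarge $K_0$. ∎

**Lemma A.2.** *Let $Z$ be a centered Gaussian element of a separable Hilbert space. Let $\Delta\in\mathbb R^p$ have nonsingular covariance $J$ and coordinates in the closed linear span, in $L^2$, of the variables $\langle Z,e\rangle$. Put*
$$Bh=\mathbb E[Z\,\Delta^\top h],\qquad a_c(h,x)=\mathbb P(\|Z+Bh-x\|\le c).$$
*For every $\lambda\ge0$, as $c\downarrow0$, the density proportional to $h\mapsto a_c(h,\lambda Z)$ converges in $L^1$, in probability, to that of $\mathrm N(\lambda J^{-1}\Delta,J^{-1})$.*

*Proof.* We use standard facts on Gaussian measures (Bogachev, 1998). Let $|\cdot|_*$ be the Cameron–Martin norm, and $\hat v$ the measurable linear functional associated with a Cameron–Martin vector $v$. For $v=Bh$ we have $\hat v(Z)=h^\top\Delta$ and $|v|_*^2=h^\top Jh$.

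On the support of $Z$, which is a closed subspace, $\psi(x)=\log\mathbb P(\|Z-x\|\le c)$ is finite, even and concave. The Cameron–Martin formula reads
$$
\psi(x-v)-\psi(x)=\log\mathbb E\big[e^{\hat v(Z)}\ \big|\ \|Z-x\|\le c\big]-|v|_*^2/2 .\tag{A.4}
$$
Thus $\psi$ is smooth along Cameron–Martin directions. Its Hessian is at least $-I$ by (A.4), and at most $0$ by concavity, as in Brascamp and Lieb (1976). The directional derivative $\partial_w\psi$ is therefore odd and $|w|_*$-Lipschitz along these directions. Gaussian concentration gives
$$
\mathbb P\big(|\partial_w\psi(\lambda Z)|>t\lambda|w|_*\big)\le2e^{-t^2/2}\qquad\text{for all }c,t>0.\tag{A.5}
$$

Fix $h$ and $\eta>0$. Write $v=Bh=v'+w$, where $\hat v'$ is continuous and $|w|_*\le\eta$. By (A.4),
$$\psi(x-v')-\psi(x)=\hat v'(x)-|v'|_*^2/2+O(c).$$
The Hessian bound gives
$$|\psi(x-v)-\psi(x-v')|\le|\partial_w\psi(x)|+\eta|v'|_*+\eta^2/2 .$$
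Take $x=\lambda Z$, use (A.5), and let $c\downarrow0$ and then $\eta\downarrow0$. We obtain
$$
a_c(h,\lambda Z)/a_c(0,\lambda Z)\to\exp(\lambda h^\top\Delta-h^\top Jh/2)\quad\text{in probability}.
$$
Every sequence $c\downarrow0$ has a subsequence along which this holds almost surely for all rational $h$. The left side is log-concave in $h$. The convergence is therefore locally uniform, and eventually dominated by an exponentially decaying function. Hence it holds in $L^1$. ∎

### Proof of Theorem 3.2

By (II), the laws $\mu_\theta^{(n)}$ form a dominated family with jointly measurable densities. Fix a regular $\theta^*$. The posterior density of $h=\sqrt n(\theta-\theta^*)$ is proportional to $q_n(h)=\pi(\theta_h)\,dP_h/dP_0$. By (A.3), Fubini's theorem and the Lebesgue point property,
$$
\int_{|h|\le M}|q_n(h)-\pi(\theta^*)E_h|\,dh\to0\quad\text{in probability}.
$$
So the posterior and $\mathrm N(J^{-1}\Delta_n,J^{-1})$, both conditioned on $|h|\le M$, merge in total variation. Also $I_n=\int_{|h|\le1}q_n$ converges in law to a positive variable.

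For the tails, a change of measure gives
$$\mathbb E_{\theta^*}\Big[\mathbf 1\{\|Z_{n,\theta^*}\|\le R\}\int_{|h|>M}q_n\Big]\le T_n(\theta^*;R,M).$$
Hence, for every $\delta>0$,
$$
\mathbb E_{\theta^*}\pi_n(|h|>M)\le\mathbb P_{\theta^*}(\|Z_{n,\theta^*}\|>R)+\mathbb P_{\theta^*}(I_n<\delta)+1\wedge\frac{T_n(\theta^*;R,M)}{\delta}.\tag{A.6}
$$
Integrate over $\theta^*$. Let $n\to\infty$, then $M\to\infty$, and finally $R\to\infty$ and $\delta\downarrow0$. By Lemma A.1, Lemma 2.3(d) and dominated convergence, the bound vanishes. The Gaussian tails vanish as well because $\Delta_n$ is tight, which proves the theorem. ∎

### Proof of Theorem 3.3

Fix a regular $\theta^*$. By Lemma 2.3 and (2.1), under $\mu_{\theta^*}$,
$$
(Z_{n,\theta^*},\ \mathbb G_{n,\theta^*}s_{\theta^*},\ \mathbb G_{n,\theta^*}s_{\theta^*,\ell})\Rightarrow(Z,\Delta,\Delta_\ell),
$$
where the limit is centered Gaussian with covariances given by $\langle\cdot,\cdot\rangle_{\theta^*}$. The spaces $\mathcal H_k$ with $k\le\ell$ span a dense subspace of the closure of $\mathcal G_\ell$. So $\Delta_\ell$ lies in the closed span of the coordinates of $Z$. By (3.1), $\mathbb E[Z\Delta^\top]=\mathbb E[Z\Delta_\ell^\top]=\dot b(\theta^*)$. Thus Lemma A.2 applies to $(Z,\Delta_\ell)$, with $B=\dot b(\theta^*)$.

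Now put $\theta_h=\theta^*+h/\sqrt m$. The ABC density of $h$ is proportional to $q_n(h)=\pi(\theta_h)A_n(h,X_n)$, where
$$
A_n(h,x)=\mu_{\theta_h}^{(m)}\{\|Z_{m,\theta^*}-x\|\le\sqrt m\,\varepsilon_n\},\qquad X_n=\sqrt{m/n}\;Z_{n,\theta^*}(y_{1:n})\Rightarrow\lambda Z .
$$
Note that $\int q_n=m^{p/2}p_n$.

By Theorem 3.1 and Le Cam's third lemma, $Z_{m,\theta^*}\Rightarrow Z+Bh$ under $\mu_{\theta_h}$. Spheres are null sets for this limit, since $Z$ has a nondegenerate direction and a line meets a sphere at most twice. Hence $A_n(h,x_n)\to a_c(h,x)$ whenever $x_n\to x$. By bounded convergence and the Lebesgue point property,
$$
\int_{|h|\le M}\big|\pi(\theta_h)A_n(h,x_n)-\pi(\theta^*)a_c(h,x)\big|\,dh\to0 .\tag{A.7}
$$
For $x$ in the support of $Z$, the function $a_c(\cdot,x)$ is positive. It is integrable because $B$ is injective.

By (A.7), $\int_{|h|\le M}q_n$ converges in law to a positive finite variable. On $\{\|X_n\|\le R\}$ and for large $n$, the triangle inequality gives $\int_{|h|>M}q_n\le T_m(\theta^*;R+2c,M)$. So (A.6) holds for the ABC posterior, with $X_n$ and $T_m(\theta^*;R+2c,M)$ in place of $Z_{n,\theta^*}$ and $T_n$. Lemma A.1 then gives the claim on $p_n$ and
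$$
\lim_{M\to\infty}\limsup_n\ \mathbb E_\pi\,\pi_n^{(\varepsilon_n)}(|h|>M)=0 ,\tag{A.8}
$$
which proves (a).

For (b), let $d_{c,M}$ be the $L^1$ distance between $\mathrm N(\lambda J_{\theta^*,\ell}^{-1}\Delta_\ell,J_{\theta^*,\ell}^{-1})$ and the density proportional to $a_c(h,\lambda Z)\mathbf 1\{|h|\le M\}$. Consider the distance between the ABC posterior conditioned on $|h|\le M$ and the Gaussian law in the statement. By (A.7) and the extended continuous mapping theorem, it converges in law to $d_{c,M}$.

All these distances are bounded by $2$. Integrate over $\theta^*$, let $M\to\infty$ and use (A.8). This gives the stated bound with $\omega(c)=\int\mathbb E\,d_{c,\infty}\,\pi(d\theta^*)$. By Lemma A.2 and dominated convergence, $\omega(c)\to0$. ∎

### Proof of Corollary 3.4

The first claim follows from Theorems 3.2 and 3.3(b). Theorem 3.3 allows any convergent sequence $\sqrt n\varepsilon_n$. By compactness, there are therefore increasing integers $n_j$ such that the expected distance is at most $\sup_{c\le1/j}\omega(c)+1/j$ whenever $n\ge n_j$ and $\sqrt n\varepsilon\in[1/(j+1),1/j]$. Take $\underline c_n=1/(j+1)$ for $n_j\le n<n_{j+1}$. ∎

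### Proof of Proposition 3.5

The average over $\theta^*$ was needed only in Lemma A.1. It suffices to show that $\lim_M\limsup_mT_m(\theta^*;R,M)=0$ at each regular $\theta^*$.

The quotients $(b(\theta)-b(\theta^*))/|\theta-\theta^*|$, for $\theta\neq\theta^*$ in the support of $\pi$, form a relatively compact subset of $\mathcal H$ bounded away from zero. So there are $\tau>0$ and a projection $Q$ onto finitely many basis vectors such that $\|Q(b(\theta)-b(\theta^*))\|\ge\tau|\theta-\theta^*|$ on that support.

Choose $q$ with $\max(2,p)<q<2\gamma$. For bounded, centered, stationary sequences with $\sum_kk^{q/2-1}\alpha(k)<\infty$, partial sums satisfy $\mathbb E|S_m|^q\le Cm^{q/2}$, where $C$ depends only on $q$, the bound and the mixing rate (Yokoyama, 1980). Hence $\mathbb E_\theta\|QZ_{m,\theta}\|^q$ is bounded uniformly in $m$ and $\theta$. For $|h|\ge2R/\tau$,
$$
\mu_{\theta_h}^{(m)}\{\|Z_{m,\theta^*}\|\le R\}\le\mu_{\theta_h}^{(m)}\{\|QZ_{m,\theta_h}\|\ge\tau|h|/2\}\le C|h|^{-q}.
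$$
Since $\pi$ is bounded, $T_m\le CM^{p-q}$ for large $M$. ∎

### Proof of Theorem 4.1

The proofs of Theorems 3.1–3.3 and Corollary 3.4 use the index set only through Lemma 2.3 and the Lipschitz bounds for window expectations. The latter now have $k^r$ in place of $k$, which is harmless. It remains to prove Lemma 2.3, with $\mathcal G_n$ read as the window functions of $x_\Lambda$ and with sums over $t\in\mathbb Z^r$. Below, $|t|$ is the supremum norm and $\|f\|_\infty\le1$.

(a) The shifts with $|t|<2N$ contribute at most $(4N)^r$ to $\|f\|_\theta^2$. Each other shift contributes at most $4n\,\alpha_\theta(\lceil|t|/2\rceil)$. By (I′), the total is $O(n)$.

(c) For fixed $g$, the covariances are absolutely summable, so
$$
\operatorname{Var}_\theta\Big(\sum_tw_t\,g[t]\Big)\le C_g\sum_tw_t^2\tag{A.9}
$$
for all weights $w_t$. Applying this to each component of $g$ shows that $\mathbb G_{n,\theta}g-n^{-1/2}\sum_{t\in\Lambda}(g[t]-\mu_\theta g)\to0$ in $L^2$. The field $(g[t])$ is bounded, stationary and ergodic. Its mixing coefficients between one site and all sites at distance at least $k$ are summable against $k^{r-1}$. Under these conditions the central limit theorem holds (Dedecker, 1998).

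(b) By the approximation in (c), it suffices to show that $\sum_{t\notin\Lambda}\operatorname{Cov}_\theta(f,g[t])=o(\sqrt n)$ uniformly in $f$. Fix $\eta\in(0,1)$. By (A.9) and Cauchy–Schwarz, the $O(\eta n)$ sites within distance $\eta N$ of $\Lambda$ contribute $O(\sqrt{\eta n})$. At distance $j>\eta N$ there are $O_\eta(j^{r-1})$ sites. If $g$ has window size $k$, each contributes $O(\alpha_\theta(j-k))$, so their total is bounded. Let $\eta\downarrow0$.

(d) The components of $Z_{n,\theta}$ with $k>N/2$ have total squared norm at most $n2^{1-N/2}\to0$. The others are centered averages over at least $n/2^r$ translates. After applying $Q_j$, their second moment is at most $2^r\sum_k2^{-k}\sum_t|c_{k,j}(t)|$. Here $|c_{k,j}(t)|\le1$ for $|t|<2k$, and $|c_{k,j}(t)|\le Ck^r\alpha_\theta(\lceil|t|/2\rceil)$ otherwise. Dominated convergence gives tightness as before. ∎
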